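# Peeling on Smeared Random Graphs: A Short Proof of the Threshold for Three Runs of Equal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join each of $K$ left nodes to three random pairs of consecutive right nodes. Chandrasekher, Ocal and Ramchandran found the peeling threshold of this graph by density evolution with memory. We give a short, self-contained proof that needs no density evolution, tree approximation or martingale concentration. An exact identity expresses the number of undecoded nodes through a one-dimensional problem, which can be solved by inspection. The threshold, $1.547\ldots$ right nodes per left node, is the maximum of an elementary function. We prove complete recovery above it and find the undecoded fraction below it. The same argument gives the exact threshold for three runs of any fixed common length.

## 1 Introduction

Consider two games played with $K$ balls and a circle of $M$ bins. The first has the following rules.

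- **R1)** Every ball owns three *runs*. A run is a pair of adjacent bins, placed uniformly at random.
- **R2)** If a bin is covered by exactly one run, the owner of that run is deleted together with all three of its runs.
- **R3)** Play ends when R2 no longer applies.

This is the peeling decoder on a smeared graph. How large must $M$ be for every ball to be deleted? Overlapping runs create many short cycles, so the usual analysis on a tree does not apply directly.

In the second game we forget who owns what, and R2 deletes only the lone run. This game is easy. Write at each position the number of runs that start there. A move then changes a $1$ that is next to a $0$ into a $0$, and the final position can be read off at once.

We show that the outcome of the first game is given exactly by the second game, played on a shrinking random subset of the runs. The short cycles matter only in the second game, where they cause no difficulty.

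### 1.1 Related Work

The ensemble and its threshold are due to Chandrasekher, Ocal and Ramchandran [1, Lemma 1]. They adapt density evolution [2] and obtain four coupled recurrences, one of which looks back two iterations. For convergence to a tree and for concentration they refer to the arguments of [3]. We know of no other proof of their result. Walzer [7] studied the same ensemble for a different property, orientability.

The closest work in method is that of Janson and Luczak [4] on cores of random graphs, which Walzer [5] carried over to hypergraph peeling. From them we take the idea of revealing partners only when needed and choosing them with exponential clocks. They remove a half-edge when its vertex has low degree. We instead remove any run that the second game would eventually delete. With this change the reduction uses nothing about how runs overlap.

Describing a subsystem with memory by a single transfer function is familiar in coding theory; see Pfister and Siegel [6]. Splitting the surroundings of a run into left and right parts comes from [1]. Lemma 3 is a standard union bound, comparable to [4, Lemma 5.1]. No result from these papers is assumed below.

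### 1.2 Main Results and Organization of the Paper

For $y>0$, define

$$
Q(y)=1-e^{-y}\left[1-\Bigl(1-\frac1{e^y-y}\Bigr)^2\right],\qquad
f(y)=\frac{3Q(y)^2}{y},\qquad
c^*=\max_{y>0}f(y). \tag{1}
$$

Theorem 1 says that $M/K=c^*$ is the sharp threshold of the first game, and that $1.5473<c^*<1.5475$. The figure $1.547$ in [1] is this constant rounded to three decimals. It has to be read that way, since the theorem also shows that decoding fails at the ratio $1.547$ itself.

Section 2.1 proves Theorem 1, leaving only the calculus of $f$ to Appendix A. Section 2.2 gives the exact threshold for three runs of any fixed length $L$, for which [1] gives bounds. Section 3 compares our proof with density evolution, and Section 4 concludes. We do not treat runs of unequal lengths or the application to MRI in [1].

## 2 Main Results

**Definition 1.** The ensemble $\mathcal G(K,M,[L,L,L])$ has $K$ balls and the set of bins $\mathbb Z_M$. Each ball owns three runs $\{b,\dots,b+L-1\}$, and the $3K$ starting points $b$ are independent and uniform. We write $R$ for the number of balls left under rules R2 and R3.

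Runs are labelled objects. Two runs that cover the same bin count twice even if they have the same owner, as in the game of [1]. Merging such parallel edges can only help the decoder, so our statements of success hold under that convention too. Limits are taken as $K\to\infty$, and "whp" means with probability tending to $1$.

Call a set of runs *stopping* if it covers no bin exactly once. A union of stopping sets is stopping. Hence every set $A$ of runs has a largest stopping subset $\operatorname{core}(A)$, and this subset grows with $A$.

The second game never deletes a member of a stopping subset. Played on $A$, it therefore ends at $\operatorname{core}(A)$, whatever the order of moves. In the same way, the first game ends at the largest stopping set that is a union of whole balls. We call this set $S$, so that $|S|=3R$.

### 2.1 The Threshold on 2-smear Graphs ($s=[2,2,2]$)

Let $L=2$, suppose that $M/K\to c\in(0,\infty)$, and put $\lambda=3/c$. Give each run a clock that rings at an exponential time of rate $1$. The clocks are independent of one another and of the positions of the runs.

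*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $U_t$ | The runs, out of all $3K$, whose clocks have not rung by time $t$ |
| $H(t)$ | The size of $\operatorname{core}(U_t)$, which is non-increasing in $t$ |

We first reduce the first game to the second.

**Lemma 1.** *The graph can be generated together with times $0=T_K<T_{K-1}<\dots<T_0$ so that*

$$R=\max\{k:\ H(T_k)\ge 3k\}. \tag{2}$$

*The increments $T_{k-1}-T_k$ are independent, and each is the sum of two independent exponential variables, of rates $3k-1$ and $3k-2$.*

*Proof.* Place the $3K$ runs first, and then group them into balls as follows. Let $A_K$ be the set of all runs. At time $T_k$ we hold a set $A_k\subseteq U_{T_k}$ of $3k$ ungrouped runs. Its *pivot* is the lowest-labelled run of $A_k\setminus\operatorname{core}(A_k)$, or of $A_k$ if that difference is empty. Wait until two of the other $3k-1$ runs of $A_k$ have rung, and call this time $T_{k-1}$. These two runs and the pivot form a ball. Remove them to obtain $A_{k-1}$.

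The clocks are memoryless. So, given the positions and the previous steps, the waiting time has the stated law and the pivot's partners are a uniformly random pair. Each partition into triples arises from exactly one sequence of pairs. The partition is therefore uniform and independent of the positions, and the graph has the correct law.

Let $r$ be the largest $k$ for which $A_k$ is stopping; it exists because $A_0=\emptyset$. By the choice of pivots,

$$\text{for } j>r,\text{ no stopping subset of }A_j\text{ contains the pivot of }A_j. \tag{3}$$

We apply (3) twice. First, $S$ is a union of balls, so $S\subseteq A_j$ implies $S\subseteq A_{j-1}$ for $j>r$. Thus $S\subseteq A_r$. Since $A_r$ is itself a stopping union of balls, $S=A_r$ and $R=r$.

Second, fix $k\ge r$ and let $B=\operatorname{core}(U_{T_k})$. For $j>k$, the two partners removed from $A_j$ have rung by time $T_k$, so they are not in $B$. By (3), $B\subseteq A_j$ then implies $B\subseteq A_{j-1}$. Thus $B\subseteq A_k\subseteq U_{T_k}$, which gives $B=\operatorname{core}(A_k)$. Consequently $H(T_k)<3k$ for $k>r$, and $H(T_r)=3r$. ∎

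For $k\ge1$, summing the increments gives $\mathbb E\,T_k=\frac23\ln(K/k)+O(1/k)$ and $\operatorname{Var}T_k=O(1/k)$. By Chebyshev's inequality,

$$e^{-T_k}\to q^2\ \text{ in probability whenever }\ k/K\to q^3>0. \tag{4}$$

Next we solve the second game.

**Lemma 2.** *For fixed $t\ge0$ and $p=e^{-t}$, we have $H(t)/(3K)\to p\,Q(\lambda p)$ in probability.*

*Proof.* Let $n_i$ be the number of runs of $U_t$ that start at $i$. Bin $i$ is covered $n_{i-1}+n_i$ times, so a move changes a $1$ next to a $0$ into a $0$. Hence a run starting at $i$ is eventually deleted exactly when $n_i=1$ and, in at least one direction from $i$, the first entry other than $1$ is a $0$.

A given run lies in $U_t$ with probability $p$. Condition on this and on its position. In any fixed window around it, the numbers of other runs at each position converge to independent Poisson variables of mean $y=\lambda p$. For such variables, the first entry other than $1$ in a given direction is a $0$ with probability

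$$\sigma=\frac{e^{-y}}{1-ye^{-y}}=\frac1{e^y-y}.$$

A window of radius $w$ leaves the fate of the run undecided with limiting probability at most $2(ye^{-y})^w$, which vanishes as $w\to\infty$. The probability of deletion therefore tends to $e^{-y}[1-(1-\sigma)^2]=1-Q(y)$.

For two given runs, the windows are whp disjoint, and the counts in both converge jointly to independent Poisson variables. So the first two moments of $H(t)/(3K)$ tend to $pQ(y)$ and $(pQ(y))^2$. Chebyshev's inequality finishes the proof. ∎

It remains to rule out a small remainder.

**Lemma 3.** *There is an $\varepsilon\in(0,1)$ such that $P(0<R\le\varepsilon K)\to0$.*

*Proof.* Fix $k\le M/9$ balls and place their $3k$ runs one at a time. If these runs form a stopping set, they cover at most $3k$ bins. The runs that meet no earlier run are pairwise disjoint, so there are at most $3k/2$ of them. Thus at least $3k/2$ runs meet an earlier run, and each does so with conditional probability at most $9k/M$. Hence

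$$P(R=k)\le\binom Kk\,2^{3k}\Bigl(\frac{9k}M\Bigr)^{3k/2}\le\Bigl(\frac{Ck}K\Bigr)^{k/2}$$

for large $K$, where $C$ depends only on $c$. If $\varepsilon$ is small, this is at most $2^{-k}$ for all $k\le\varepsilon K$. It also tends to $0$ for each fixed $k$. By dominated convergence, the sum over $1\le k\le\varepsilon K$ tends to $0$. ∎

Together, the three lemmas give the threshold.

**Theorem 1.** *Consider $\mathcal G(K,M,[2,2,2])$ and a fixed $c>0$. The constant $c^*$ in (1) satisfies $1.5473<c^*<1.5475$, and the following hold.*

*(a) If $c>c^*$ and $M\ge cK$, then whp the peeling decoder removes every ball.*

*(b) If $c<c^*$ and $M/K\to c$, then $R/K\to q_c^3$ in probability, where $q_c>0$ is the largest solution of $q=Q(3q^2/c)$.*

*Proof.* Adding balls cannot decrease $R$. In (a) we may therefore increase $K$ to $\lfloor M/c\rfloor$, and so assume $M/K\to c$ in both parts.

Fix $q\in(0,1]$. Since $H$ is monotone and $Q$ is continuous, we can use (4) to squeeze $T_{\lceil q^3K\rceil}$ between fixed times and then apply Lemma 2. This gives

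$$\frac{H(T_{\lceil q^3K\rceil})}{3K}\to q^2Q(\lambda q^2)\quad\text{in probability.}$$

The left side is monotone in $q$ and the right side is continuous. By comparison on a finite grid, the convergence is uniform on $[\delta,1]$ for each $\delta\in(0,1)$.

Identity (2) compares this quantity with $q^3$. Since $f(\lambda q^2)=c\,Q(\lambda q^2)^2/q^2$, the difference $q^2Q(\lambda q^2)-q^3$ has the sign of $f(\lambda q^2)-c$. We obtain two conclusions.

1. If $f(\lambda q^2)<c$ for all $q\in[\delta,1]$, then whp $R<\delta^3K$.
2. If $f(\lambda q^2)>c$ for some $q>0$, then $q<Q(\lambda q^2)\le1$, and whp $R\ge q^3K$.

If $c>c^*$, the first conclusion applies with $\delta^3=\varepsilon$, and Lemma 3 gives $R=0$ whp. This proves (a).

If $c<c^*$, the second conclusion already shows that a positive fraction of the balls remains. Appendix A shows that $f$ increases strictly to its maximum and then decreases strictly to $0$. So the first conclusion applies for $\delta$ just above $q_c$, and the second for $q$ just below $q_c$. This proves (b). The bounds on $c^*$ are also in Appendix A. ∎

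### 2.2 Exact Thresholds for $L$-smearing

For longer runs, only the function $Q$ changes. Fix $L\ge1$ and $y>0$, and consider the linear system

$$a_j=e^{-(j-1)y}\Bigl[1-e^{-y}-ye^{-y}\bigl(1-a_1-\dots-a_{L-j}\bigr)\Bigr],\qquad 1\le j\le L-1. \tag{5}$$

The linear part of the right side has $\ell^1$ operator norm at most $\sum_{j\ge1}ye^{-jy}=y/(e^y-1)<1$. The system therefore has a unique solution, which is continuous in $y$. Put

$$Q_L(y)=1-e^{-y}\Bigl[1-\sum_{i,j\ge1,\ i+j\le L}a_ia_j\Bigr],\qquad c_L^*=\sup_{y>0}\frac{3Q_L(y)^2}{y}.$$

For $L=2$ we get $a_1=1-\sigma$ and $Q_2=Q$. For $L=1$ we get $Q_1(y)=1-e^{-y}$, which gives the classical threshold $c_1^*\approx1.222$.

**Lemma 4.** *For runs of any fixed length $L$, Lemma 2 holds with $Q_L$ in place of $Q$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $L\ge1$ and $c>0$, and consider $\mathcal G(K,M,[L,L,L])$. If $c>c_L^*$ and $M\ge cK$, then whp $R=0$. If $c<c_L^*$ and $M/K\to c$, then there is an $\eta>0$ such that whp $R\ge\eta K$.*

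*Proof.* Lemma 1 does not use the shape of the runs. In Lemma 3, a stopping set of $3k$ runs now covers at most $3kL/2$ bins, so it still contains at most $3k/2$ pairwise disjoint runs. That proof therefore holds with $3(2L-1)$ in place of $9$. Using Lemma 4, we obtain the two conclusions in the proof of Theorem 1 with $3Q_L(y)^2/y$ in place of $f(y)$. Both claims follow as they did there. ∎

## 3 Connections to Density Evolution

We check that $c^*$ is the threshold computed in [1]. The recurrences there are $x_t=q_t^3$ and

$$q_t=1-d_t\bigl(1-(1-s_t)^2\bigr),\qquad d_t=e^{-\lambda q_{t-1}^2},\qquad s_t=d_t+\lambda s_{t-1}q_{t-1}^2e^{-\lambda q_{t-2}^2}.$$

At a fixed point, write $y=\lambda q^2$. Then $d=e^{-y}$, $s=1/(e^y-y)$ and $q=Q(y)$. A fixed point with $q>0$ thus corresponds to a solution of $f(y)=c$, which exists exactly when $c\le c^*$. The fraction $q_c^3$ in Theorem 1(b) is the value of $x$ at the largest fixed point.

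The memory term records the iteration at which each deletion occurs. The final state does not depend on the order of deletions, so the threshold can be found without this information.

A complete proof by density evolution has to justify the memory term, couple neighborhoods of every fixed depth with a tree, prove concentration, and analyze the iteration. It must then remove the last few balls by a step such as Lemma 3. Here Lemmas 1 and 2 take the place of the first four tasks. They need only the memoryless property, the Poisson limit and Chebyshev's inequality. Because (2) is an identity, the same argument also proves failure below the threshold.

## 4 Conclusions and Future Work

For three runs of a fixed common length, the peeling threshold is determined by one function: the probability that a run survives when ownership is ignored. Runs of unequal lengths would require a separate time parameter for each length, and we have not pursued this. We have also left open the behavior when $M/K$ tends to the threshold itself. Since (2) holds for every finite $K$, it may be a useful starting point for that question.

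## Appendix A: The Maximum of $f$

Put $D=e^y-y$ and $a=1-1/D$, so that $Q=1-e^{-y}(1-a^2)$. Both $D$ and $a$ increase for $y>0$. We have $f'=3Qg/y^2$, where $g=2yQ'-Q$.

For $0<y\le1.2$, write

$$e^yg=(2y+1-e^y)+a^2\Bigl(\frac{4ya'}{a}-2y-1\Bigr).$$

The first bracket is positive by concavity, since $e^{1.2}<3.4$. The power series of $D$ gives $yD'\ge2(D-1)$, so

$$\frac{4ya'}a=\frac{4yD'}{D(D-1)}\ge\frac8D>3.4\ge 2y+1.$$

Hence $g>0$ on $(0,1.2]$.

For $y\ge1.2$, write

$$\sqrt y\,Q'=\sqrt y\,e^{-y}(1-a^2)+2\sqrt y\,(1-e^{-y})\frac{D-1}{D^3}.$$

The first term decreases. Since $D'\ge D\ge2$ in this range, the logarithmic derivative of the second term is

$$\frac1{2y}+\frac1{e^y-1}-\frac{D'}D\Bigl(3-\frac D{D-1}\Bigr)<\frac12+\frac12-1=0.$$

Hence $g'=2\sqrt y\,(\sqrt y\,Q')'<0$ on $[1.2,\infty)$.

As $0<f(y)\le3/y$, the function $f$ cannot increase forever. So $g$ has exactly one positive zero. Before it $f$ increases strictly, and after it $f$ decreases strictly to $0$.

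Direct evaluation gives

$$g(1.34)=0.0046\ldots,\qquad g(1.35)=-0.0049\ldots,\qquad f(1.34)=1.54736\ldots.$$

The maximum therefore lies in $[1.34,1.35]$. On this interval $f'<3(0.005)/1.34^2<0.01$. Thus $f(1.34)\le c^*\le f(1.34)+10^{-4}$, which gives $1.5473<c^*<1.5475$. ∎

## Appendix B: Proof of Lemma 4

In the limit, the surroundings of a given run are as follows. The given run covers $\{0,\dots,L-1\}\subset\mathbb Z$, and independent Poisson$(y)$ numbers of other runs start at each integer. Almost surely there are infinitely many uncovered bins on each side, and the second game is played separately on the finite stretches between them. So a window of radius $w$ decides the fate of the given run with probability tending to $1$ as $w\to\infty$. The two-moment argument of Lemma 2 then applies, and it suffices to show that the given run survives with probability $Q_L(y)$.

If another run starts at $0$, the two form a stopping set and the given run survives. With probability $e^{-y}$ there is no such run. In that case, hold the given run in place and make all other possible moves.

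While the given run is held, none of its bins can be used to delete another run. Runs with positive starting points are therefore deleted only through bins $b\ge L$, which no other runs cover. The outcome of this restricted game is again independent of the order of moves. Let $X\ge1$ be the smallest positive starting point of a survivor, and let $-X'$ be the largest negative one. By reflection, $X'$ is an independent copy of $X$.

The given run is now alone in its bin $b$ exactly when $L-1-X'<b<X$. Such a bin exists exactly when $X+X'>L$. Hence the probability of deletion is

$$e^{-y}\,P(X+X'>L). \tag{6}$$

It remains to find the law of $X$. Let $G$ be the smallest positive starting point of a run before any move is made. If two or more runs start at $G$, then $X=G$.

If exactly one run starts at $G$, hold it in place too. The runs to its right then play the same restricted game, shifted by $G$. Their first survivor starts at $G+\tilde X$, where $\tilde X$ has the law of $X$ conditionally on the counts at positions $1,\dots,G$. The run at $G$ is now alone in some bin $b\ge L$ exactly when $G+\tilde X>L$. In that case it is deleted, and $X\ge G+\tilde X>L$. Otherwise no move remains on this side, and $X=G$.

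For $1\le j\le L-1$, it follows that

$$P(X=j)=e^{-(j-1)y}\bigl[1-e^{-y}-ye^{-y}P(X>L-j)\bigr].$$

This is the system (5), so $P(X=j)=a_j$. Substituting into (6) gives the deletion probability $1-Q_L(y)$. ∎
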